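# Self-training Without a Norm Constraint Stalls at Spurious Weight $n^{-1/5}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard guarantee that self-training removes spurious features projects the classifier onto a sphere after every step. Without the projection, rescaling alone sends the entropy loss to zero in almost every direction, so the objective does not determine the outcome. We determine the outcome for linear classifiers trained by gradient flow on $n$ unlabeled examples, in any fixed dimension. The direction approaches a low-density hyperplane until time about $n^{3/5}$. Sampling noise then traps it forever, at distance of order $n^{-1/5}$. The upper bound has no logarithmic factors, and a matching lower bound holds with constant probability for every target distribution we consider. Reaching spurious weight $\epsilon$ by training indefinitely therefore takes order $\epsilon^{-5}$ examples. For Gaussian mixtures, early stopping is better by a power of $n$: the algorithm first removes the spurious feature and then, with constant probability, partly learns it again.

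## 1 Introduction

Entropy minimization [7] adapts a classifier to a new domain by making it more confident on unlabeled data. Chen, Wei, Kumar and Ma [5] found one reason why this helps. Suppose some features predict the label in the source domain but are independent noise in the target. They showed that self-training from an accurate source classifier drives the weight on these features below $\epsilon$, using $O(\epsilon^{-4})$ unlabeled examples.

Their algorithm renormalizes the classifier after each step, which a footnote describes as a simplification. Practical methods such as Tent [17] have no such step. We ask: *how much of the spurious feature remains if we drop the projection and keep training?*

Two pessimistic answers are plausible. The algorithm might only inflate the source classifier and remove nothing. Or it might wander away, because as the norm grows, fewer examples affect the gradient and noise eventually overwhelms the population gradient. Uniform convergence of gradients, the tool used in [5], says nothing about this regime.

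Our main result (Theorem 3.1) shows that neither happens. The spurious weight falls to $O(n^{-1/5})$ and stays there for all time. The exponent is exact, even when the source classifier starts with no spurious weight. The mechanism is that the noise which drowns the population gradient also creates traps, and the traps shrink as the norm grows. For Gaussian mixtures (Theorem 3.2), a confident source classifier with $84.2\%$ target accuracy suffices, and early stopping improves the rate.

### 1.1 Related Work

**Self-training theory.** The guarantees of Chen et al. [5] and Frei et al. [6] use normalized weights. Kumar et al. [10] and Oymak and Gulcu [13] stress that pseudo-labeling needs regularization, since a student can fit its pseudo-labels by rescaling the teacher. The closest work is that of Wang and Wibisono [18]. They study unprojected gradient descent on several self-training losses, including the entropy, through its population dynamics in an isotropic Gaussian model. We know of no earlier long-run guarantee for unprojected entropy minimization on a fixed sample.

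**Training for too long.** Press et al. [15] observe that entropy minimization first helps and then hurts. Wu et al. [19] derive such a curve for repeated self-training in linear regression, where the cause is loss of signal. In our setting the cause is sampling noise near the boundary, and the damage saturates.

**Implicit bias and low-density separation.** Supervised gradient descent on separable data converges in direction to the maximum-margin classifier [16]. Kühn et al. [9] derive a one-third power law from the boundary layer in supervised online learning, and a similar scaling governs our first phase. Low-density hyperplanes were studied as explicit objectives in [2, 14].

**Mode estimation.** The rate $n^{-1/5}$ is minimax for the mode of a twice differentiable density [8], and adaptive procedures attain it [1]. It is also the bandwidth at which kernel estimates develop false modes [11]. Our lower bound uses the perturbation of [8] in the manner of Brown and Low [4]. From Nazarov, Sodin and Volberg [12] we take the idea that a long gradient curve in a random potential must be slow, and that long slow curves are improbable.

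## 2 Setup

**Model.** Inputs are $x=(x_1,x_2)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d=d_1+d_2\ge2$ fixed. The classifier predicts $\operatorname{sgn}(w\cdot x)$. We call $x_2$ *spurious* if, in the target, it has mean zero and covariance $\Sigma_2\succ0$ and is independent of the signal $x_1$ and the label $y$. Write $r=|w|$ and $u=w/r$. The *spurious weight* is $|u_2|=|w_2|/|w|$.

**Min-entropy objective.** Let $X_1,\dots,X_n$ be independent samples from the target density $p$. With $H$ the binary entropy, set
$$\ell(s)=H\big((1+e^{-s})^{-1}\big),\qquad \widehat L(w)=\frac1n\sum_{i=1}^n\ell(w\cdot X_i).$$
We use the entropy itself, whereas [5] analyzes the surrogate $e^{-|s|}$. We need only that $\ell$ is smooth, positive and even, that $s\ell'(s)<0$ for $s\neq0$, and that $|\ell^{(j)}(s)|\le C_je^{-|s|/2}$ for all $j\ge0$.

**Entropy minimization without projection.** Starting from a fixed source classifier $w^{\rm s}$, we run
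$$\dot w(t)=-\nabla\widehat L(w(t)),\qquad w(0)=w^{\rm s}.\tag{2.1}$$

**Boundary density.** For a unit vector $u$, let $p_u$ be the density of $u\cdot x$, and put $\mathcal R(u)=p_u(0)$. Derivatives in $u$ are taken on the unit sphere.

## 3 Overview of Main Results

### 3.1 What the objective does not determine

**Example 3.1 (Small loss carries no information).** If $u$ is orthogonal to no sample point, then $\widehat L(ru)\to0$ as $r\to\infty$. This includes almost every purely spurious direction. Any guarantee must therefore come from the trajectory.

**Example 3.2 (No valley between the classes).** If $x\sim\mathcal N(0,I)$, the population loss depends only on $|w|$. The population flow then keeps its initial spurious weight, however accurate the source classifier is.

### 3.2 Targets with a density valley

**Assumption 3.1 (Regularity).** The density $p$ is $C^2$. For some $C_0$, we have $|\nabla^jp(x)|\le C_0e^{-|x|/C_0}$ for $j=0,1,2$, and $p(x)\ge1/C_0$ for $|x|\le2$.

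Every finite mixture of nondegenerate Gaussians satisfies this assumption.

**Assumption 3.2 (The source classifier lies in the basin of a valley).** There is a unit vector $u^\star$ with $\nabla\mathcal R(u^\star)=0$ and $\nabla^2\log\mathcal R(u^\star)\succ I$. The flow $\dot u=-\nabla\log\mathcal R(u)$ started at $w^{\rm s}/|w^{\rm s}|$ converges to $u^\star$.

In spurious directions, the curvature condition says that the signal density is strictly convex at the decision boundary. The spurious features need not be Gaussian.

**Proposition 3.1.** *Suppose Assumption 3.1 holds and $x_2$ is spurious. Let $u_1^\star$ be a critical point of the boundary density of $x_1$, and let $f$ be the density of $u_1^\star\cdot x_1$. Then $u^\star=(u_1^\star,0)$ is a critical point of $\mathcal R$. The Hessian $\nabla^2\log\mathcal R(u^\star)$ is block diagonal. Its signal block is the Hessian for $x_1$ alone, and its spurious block is $I+\frac{f''(0)}{f(0)}\Sigma_2$.*

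**Theorem 3.1 (Main result).** *Suppose Assumptions 3.1 and 3.2 hold. There is a constant $r_\star$, depending on $p$ and the direction of $w^{\rm s}$, such that the following hold whenever $|w^{\rm s}|\ge r_\star$.*

*(a) For every $\delta>0$ there is $C$ such that, for all large $n$, with probability at least $1-\delta$,*
$$|u(t)-u^\star|\le C\big(t^{-1/3}+n^{-1/5}\big)\qquad\text{for all }t>0.$$

*(b) There is $C'$ such that, for every unit vector $e\perp u^\star$, every $a\ge1$ and all large $n$,*
$$\Pr\big[\,e\cdot u(t)\ge a\,n^{-1/5}\ \text{ for all }t\ge n^{3/5}\,\big]\ge\tfrac14\exp(-C'a^5).$$

When $u^\star=(u_1^\star,0)$, taking $e$ in the spurious block shows that the long-run spurious weight has order $n^{-1/5}$. The norm condition can be met by rescaling the source classifier, which changes none of its predictions.

Part (b) applies to each fixed target, however smooth. Its proof also shows that no estimator of $u^\star$ attains $o(n^{-1/5})$ uniformly over a $C^2$ neighborhood of $p$. So (2.1) attains the minimax rate over such a neighborhood, with no stopping rule and no parameter that depends on $n$.

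**Special case: mixtures of Gaussians.** As in [5], let $d_1=1$, let $y$ be a uniform sign, and let $x_1\mid y\sim\mathcal N(y\gamma,\sigma_1^2)$ with $\gamma>0$ and $x_2\sim\mathcal N(0,\Sigma_2)$. Define
$$\lambda_\star=1+\lambda_{\min}(\Sigma_2)\,\frac{\gamma^2-\sigma_1^2}{\sigma_1^4}.$$

**Theorem 3.2.** *Suppose $w^{\rm s}$ has target accuracy greater than $\Phi(1)\approx0.8413$. Then $\lambda_\star>1$, and Theorem 3.1 applies with the Bayes optimal direction $u^\star=(1,0)$. Moreover, if $|w^{\rm s}|\ge r_\star$, then for every $\beta>0$, with probability tending to one,*
$$|u_2(t_n)|\le n^{-\lambda_\star/(3+2\lambda_\star)+\beta}\qquad\text{at time }t_n=n^{3/(3+2\lambda_\star)}.$$

The exponent $\lambda_\star/(3+2\lambda_\star)$ lies strictly between $1/5$ and $1/2$. For example, take $\gamma=2$ and identity covariances. At time $n^{3/11}$ the spurious weight is at most $n^{-4/11+o(1)}$. With constant probability it exceeds $n^{-1/5}$ at time $n^{3/5}$ and never again falls below that level.

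## 4 Overview of Analysis

This section gives intuition, and the appendices give the proofs. Up to a constant factor, $r\widehat L(ru)$ is a kernel estimate of $\mathcal R(u)$ with bandwidth $1/r$. The norm always increases, so (2.1) descends a kernel estimate while shrinking its bandwidth. Roughly,
$$\frac{du}{d\log r}\approx-\nabla\log\mathcal R(u)+\sqrt{r^3/n}\;\xi(r,u),$$
where the noise $\xi$ has unit size and varies over angles of order $1/r$.

**Case when $r\le n^{1/5}$.** The noise moves $u$ by less than $1/r$. The direction tracks the population flow, and $r\asymp t^{1/3}$.

**Case when $n^{1/5}\le r\lesssim n$.** The noise now dominates. We show that while the norm doubles from $r=Dn^{1/5}$, the direction moves by at most $D^{-1/2}n^{-1/5}$. These displacements are summable over the doublings.

An energy estimate shows that a longer path would contain an arc on which the normalized gradient stays below a small number $g$. Choose $k$ distant checkpoints on this arc. Because the arc is connected, the checkpoints can be placed on fixed hypersurfaces of the sphere. At resolution $g$, each has about $g^{-(d-2)}$ possible positions. The gradient has $d-1$ coordinates, so it is small at a given position with probability about $g^{d-1}$. Each checkpoint gains a factor $g$, and a large constant $k$ beats the union bound.

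**Case when $r\gg n$.** Only a few examples affect the gradient. The boundary can cross an example cheaply only if that example is almost a linear combination of other examples near the boundary. There are too few such examples for the boundary to travel.

**Lower bound.** Part (a) holds uniformly over nearby densities. A perturbation that cannot be reliably detected from $n$ samples moves the valley by a multiple of $n^{-1/5}$. The algorithm follows the moved valley under the perturbed density, so it must sometimes do so under the original one.

## 5 Conclusion

Entropy minimization removes spurious features without a norm constraint, but in the long run only at the rate $n^{-1/5}$. Our results concern gradient flow, smooth losses and fixed dimension. They do not cover hard pseudo-labels, whose loss has a kink, or valleys with curvature at most one. The lower bound holds with constant probability, and we have not identified a limit law for $n^{1/5}(u(t)-u^\star)$.

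## A Warmup: Population and Concentration Estimates

Let $m=d-1$ and $r_0=|w^{\rm s}|$. Let $P_u$ be the projection onto $u^\perp$, and let $\theta=\theta(u)$ be the angle between $u$ and $u^\star$.

Choose $\lambda>1$ and $\theta_0\in(0,1)$ such that $\nabla^2\log\mathcal R\succeq\lambda I$ on the cap $\{\theta\le\theta_0\}$. Choose a time $T$ at which the flow in Assumption 3.2 has $\theta\le\theta_0/2$. Integrating along geodesics gives, on the cap,
$$\nabla\log\mathcal R\cdot\nabla\theta\ge\lambda\theta,\qquad \mathcal R(u)-\mathcal R(u^\star)\asymp\theta^2.\tag{A.1}$$

In Appendices A and B, $r_\star$ depends only on $(d,C_0,\lambda,\theta_0,T)$. The constants $c,C$, the $o(1)$ terms and the meaning of "large $n$" depend only on these five parameters and on $r_0$ and $\delta$. Appendix C uses this uniformity.

### A.1 Polar coordinates

With $s_i=ru\cdot X_i$, define
$$S=\sum_i\ell(s_i),\qquad B=\sum_i|s_i\ell'(s_i)|,\qquad G=\sum_i\ell'(s_i)P_uX_i,$$
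and set $M=n/r$ and $D=r/n^{1/5}$. Note that $r^2M^{-1/2}=D^{5/2}$.

Since $r\partial_rS=-B$ and $\nabla_uS=rG$, the flow (2.1) becomes
$$\dot r=\frac B{nr},\qquad \dot u=-\frac G{nr},\qquad \frac{du}{d\log r}=-\frac{rG}B.\tag{A.2}$$
For $n\ge d$ the sample spans $\mathbb R^d$ almost surely. Then $B>0$ away from the origin, so $r$ increases to infinity and can be used to parametrize the trajectory.

Write $p_u(s)=\int_{\mathbb R^m}p(O_u(s,z))\,dz$, where $O_u$ is a locally smooth choice of orthogonal matrix with first column $u$. By Assumption 3.1, $p_u(s)$ has bounded derivatives in $(u,s)$ up to order two, and $\mathcal R\ge c$.

Put $c_\ell=\int\ell(s)\,ds=\int|s\ell'(s)|\,ds$. We have $\mathbb ES=M\int\ell(s)p_u(s/r)\,ds$, with the analogous formula for $B$, and $\mathbb EG=\frac Mr\int\ell(s)\nabla_up_u(s/r)\,ds$. Since $\ell$ is even, Taylor expansion gives, for $r\ge1$,
$$\mathbb ES,\ \mathbb EB=M\big(c_\ell\mathcal R(u)+O(r^{-2})\big),\qquad \mathbb EG=\frac Mr\big(c_\ell\nabla\mathcal R(u)+O(r^{-1})\big).\tag{A.3}$$
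Differentiating the integral for $\mathbb EG$ and using $|\nabla\mathcal R|\le C\theta$ gives
$$|r\partial_r\mathbb EG|+|r^{-1}\nabla_u\mathbb EG|\le C\sqrt M\,D^{-5/2}(1+r\theta).\tag{A.4}$$

### A.2 Two concentration lemmas

The weight $W$ below is what lets us avoid logarithmic factors.

**Lemma A.1.** *Let $W=r\theta+D+D^{-1}$. For all $\beta,\delta>0$ there is $A$ such that, with probability at least $1-\delta$,*
$$|F-\mathbb EF|\le A(\sqrt M+1)W^\beta$$
*for all $r\ge1$, all $u$, and each $F\in\{S,\,B,\,G,\,r\partial_rG,\,r^{-1}\nabla_uG\}$.*

*Proof.* For $R=1,2,4,\dots$, cover the sphere by geodesic balls of radius $1/R$ whose centers are $1/R$-separated. A *cell* is the product of $[R,2R]$ with one of these balls. We give it the coordinates $\log(r/R)$ and $R$ times the normal coordinates, so that all cells are copies of one $d$-dimensional domain.

Each summand of $F$, together with its first derivatives in these coordinates, is bounded by $C(1+|X_i|)^3e^{-|s_i|/4}$. This bound has $q$-th moment at most $C_q/r$.

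For independent centered variables and $q\ge2$, Rosenthal's inequality states that
$$\mathbb E\Big|\sum_i Y_i\Big|^q\le C_q\Big[\Big(\sum_i\mathbb E|Y_i|^2\Big)^{q/2}+\sum_i\mathbb E|Y_i|^q\Big].$$
It bounds the $q$-th moments of $F-\mathbb EF$ and of its first derivatives by $C_q(\sqrt M+1)^q$. For $q>d$, the Sobolev inequality $\|f\|_\infty\le C_q(\|f\|_q+\|\nabla f\|_q)$ on a cell then yields
$$\mathbb E\sup_{\rm cell}\Big(\frac{|F-\mathbb EF|}{\sqrt M+1}\Big)^q\le C_q.$$

On a cell, $W$ varies by a bounded factor. At most $CL^d$ cells meet $\{W\le L\}$. Hence $\sum_{\rm cells}W^{-q\beta}\le C$ when $q\beta>d$, and Markov's inequality finishes the proof. ∎

Fix the parameters
$$\alpha=\frac1{100d^2},\qquad \nu=\frac{\alpha}{10d},\qquad b=n^{\nu-1}.$$

**Lemma A.2.** *With probability $1-o(1)$, the following hold.*

1. *$\max_i|X_i|\le\log^2n$.*
2. *For every unit vector $u$, at most $Cn^\nu$ points satisfy $|u\cdot X_i|\le b$.*
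3. *For all unit vectors $u,u'$ with $\rho=|u-u'|\in[b,1]$, at least $cn\rho$ points satisfy $|X_i|\le2$, $u\cdot X_i\le-\rho/10$ and $u'\cdot X_i\ge\rho/10$.*

*Proof.* Part 1 follows from the exponential tail of $p$. For part 2, the slab $|u\cdot x|\le2b$ has probability at most $Cb$.

For part 3, consider the points
$$x=a\frac{u+u'}{|u+u'|}+a'\frac{u'-u}\rho+z,\qquad |a|\le\frac\rho8,\quad a'\in[\tfrac12,1],\quad z\perp u,u',\quad |z|\le1.$$
They form a set of probability at least $c\rho$. They satisfy the required inequalities with $\rho/8$ in place of $\rho/10$.

For fixed directions, Chernoff's bound gives the counts for these two sets with failure probability $e^{-cn^\nu}$. Take a union bound over an $n^{-2}$-net of the sphere. Part 1 and the slack in the inequalities extend the counts to all directions. ∎

## B Proof of Theorem 3.1(a)

Statements about the trajectory are made on the events of Lemma A.2 and of Lemma A.1 with $\beta=\alpha/10$. Let $r_1=n^{1/5}$. Call the radii $2^jr_1$ *dyadic*, and let $r_2$ be the largest dyadic radius not exceeding $n^{1+\alpha/2}$.

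### B.1 Tracking the population flow

**Lemma B.1.** *If $r_\star$ and $n$ are large, then $r\theta\le C$ and $r^3\asymp r_0^3+t$ as long as $r\le r_1$.*

*Proof.* In this range $D\le1$, $M\ge n^{4/5}$ and $W\le Cn^{1/5}$. By (A.3) and Lemma A.1, $B\asymp M$. Thus $\dot r\asymp r^{-2}$, which proves the second claim. The same estimates give
$$\Big|\frac{du}{d\log r}+\nabla\log\mathcal R(u)\Big|\le\frac{C_1}r+\frac{C_1A}r\,D^{5/2}W^\beta,\tag{B.1}$$
where $C_1$ depends only on $d$ and $C_0$.

Since $D^{5/2}/r=\sqrt{r^3/n}\le n^{-1/5}$, the right side is at most $C_1/r_\star+o(1)$. For large $r_\star$, Grönwall's inequality gives $\theta<\theta_0$ at $r=r_0e^T$. By (A.1) and (B.1), $\theta$ is decreasing whenever it equals $\theta_0$, so the trajectory stays in the cap.

There, $V=r\theta$ satisfies $W\le(V+2)/D$, and therefore
$$\frac{dV}{d\log r}\le-(\lambda-1)V+C(V+2)^\beta.$$
Since $\lambda>1$ and $\beta<1$, $V$ stays bounded. ∎

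### B.2 An energy estimate

Define the *cost* of a piece of the trajectory to be $\int r|G|\,|du|$. For $r\in[r_1,r_2]$ we have
$$\sqrt M+1\le2\sqrt M\,D^{\alpha/3}.\tag{B.2}$$
Indeed, if $M<1$, then $D\ge n^{4/5}$ and $M^{-1/2}\le n^{\alpha/4}\le D^{\alpha/3}$.

**Lemma B.2.** *Let $r\in[r_1,r_2]$, and suppose $\theta\le\theta_0$ on $[r_1,r]$. Then $r\theta\le CD^2$ at radius $r$. The cost between the radii $\max(r_1,r/2)$ and $r$ is at most $C\sqrt M\,D^{2\alpha/3}$.*

*Proof.* Let $\mathcal E=S/M$, so that $r\partial_r\mathcal E=(S-B)/M$. By (A.3), Lemma A.1, (B.2) and $r^{-2}\le M^{-1/2}$,
$$|\mathcal E-c_\ell\mathcal R(u)|+|r\partial_r\mathcal E|\le CM^{-1/2}D^{\alpha/3}W^\beta.$$
Along the flow,
$$d\mathcal E=r\partial_r\mathcal E\,d\log r-M^{-1}r|G|\,|du|.$$

Let $\overline W$ be the maximum of $W$ along the trajectory between $r_1$ and $r$. By Lemma B.1, $\theta^2\le CM^{-1/2}$ at $r_1$. Also, $M^{-1/2}D^{\alpha/3}$ grows as a positive power of $r$. Integrating from $r_1$ and using (A.1), we get
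$$c\,\theta^2+\int_{r_1}^{r}M^{-1}r|G|\,|du|\le CM^{-1/2}D^{\alpha/3}\,\overline W^{\beta}.\tag{B.3}$$

Multiplying by $r^2$ gives $(r\theta)^2\le CD^3\overline W^\beta$. The right side is nondecreasing in $r$, so $\overline W^2\le CD^3\overline W^\beta$. Hence $\overline W\le CD^2$. This proves the first claim, and substituting it into (B.3) proves the second. ∎

### B.3 Trapping

Let $K$ be a large constant power of two. Fix a dyadic $R\in[Kr_1,r_2/2]$. In this subsection $M=n/R$ and $D=R/r_1\ge K$ are fixed, and we put
$$Z=D^\alpha,\qquad g=D^{-1/5},\qquad k=25d,\qquad \Lambda=100^kZ^2.$$
For large $K$ we have $\Lambda\le D$, so $\Lambda/R\le n^{-1/5}$. Lemma B.2, Lemma A.1, (A.4) and (B.2) give two further facts for large $K$.

- **(P1)** As long as $\theta\le\theta_0$ has held since $r_1$, the trajectory in $R\le r\le2R$ has cost at most $\sqrt MZ$ and satisfies $R\theta\le\frac12D^{5/2}$.
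- **(P2)** On the region $R\le r\le2R$, $R\theta\le D^{5/2}$, we have $|r\partial_rG|+|R^{-1}\nabla_uG|\le\frac12\sqrt MZ$.

We next build a net of codimension one. Take a maximal $\frac1{100R}$-separated set of unit vectors, called *centers*. The *shell* of a center is the set of unit vectors at distance exactly $\frac2{100R}$ from it. In each shell choose a $g/R$-net with at most $Cg^{1-m}$ points, and let $\mathcal V$ be the union of these nets. For $L\ge1$, a ball of radius $L/R$ contains at most $CL^m$ centers and at most $CL^mg^{1-m}$ points of $\mathcal V$.

**Definition B.1.** Let $r\in[R,2R]$ be such that $\log(r/R)$ is a multiple of $g$, and let $u_1,\dots,u_k\in\mathcal V$. Put
$$E_j=\big\{x:\ |x|\le2,\ \ ru_j\cdot x\in[\tfrac12,2],\ \ |ru_i\cdot x|\ge Z\text{ for all }i<j\big\}.$$
We call $(r,u_1,\dots,u_k)$ a *slow chain* if:

1. $R\theta(u_1)\le D^{5/2}$, and $Z^2\le R|u_i-u_j|\le4\Lambda$ for $i\ne j$;
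2. each $E_j$ contains at least $M\Lambda^{-m}$ sample points;
3. $|G(r,u_j)|\le3g\sqrt MZ$ for each $j$.

**Lemma B.3.** *The probability that a slow chain exists is at most $C/D$.*

*Proof.* Fix a tuple satisfying condition 1. The sets $E_j$ are disjoint, and each has probability at most $C/R$.

**Step 1: Later sets barely affect earlier checkpoints.** Write $G(r,u_j)=G_j+U_j$, where $U_j$ is the contribution of the points in $E_{j+1}\cup\dots\cup E_k$. Each such point contributes at most $Ce^{-Z/2}$ in norm. Hence $\mathbb E|U_j-\mathbb EU_j|^2\le CMe^{-Z}$. By Chebyshev's inequality, outside an event of probability $Cg^{-2}e^{-Z}$, condition 3 implies
$$|G_j+\mathbb EU_j|\le4g\sqrt MZ\qquad\text{for all }j.\tag{B.4}$$

**Step 2: Anti-concentration.** Condition on three things: the set $E_j$ (if any) containing each sample point, the points outside $\bigcup_jE_j$, and the value $u_j\cdot X$ for each sample point $X\in E_j$. This determines whether condition 2 holds. The remaining vectors $P_{u_j}X$ are independent, each with density proportional to $p$ on a slice of $E_j$.

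Such a slice contains the unit ball of $u_j^\perp$ with fewer than $k$ slabs removed. Since $|P_{u_j}u_i|\ge|u_i-u_j|/2$, each slab has width at most $4/Z$. So the slice contains at least half of the ball. By Assumption 3.1, the conditional densities are at most $C$. The same holds for the vectors $\ell'(ru_j\cdot X)P_{u_j}X$, because $|\ell'|\ge c$ on $[\frac12,2]$.

We use the following result of Bobkov and Chistyakov [3]: if $N$ independent vectors in $\mathbb R^m$ have densities bounded by $C$, then their sum has density bounded by $C(e/N)^{m/2}$.

Reveal the points in $E_1,\dots,E_k$ in this order. The vector $G_j$ does not depend on the points in later sets. If condition 2 holds, the $j$-th inequality in (B.4) therefore has conditional probability at most
$$C(g\sqrt MZ)^m(M\Lambda^{-m})^{-m/2}=C(gZ\Lambda^{m/2})^m.$$
So the tuple is a slow chain with probability at most $C(gZ\Lambda^{m/2})^{mk}+Cg^{-2}e^{-Z}$.

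**Step 3: Union bound.** At most $Cg^{-1}D^{5m/2}(\Lambda^mg^{1-m})^k$ tuples satisfy condition 1. This number is polynomial in $D$, so the terms containing $e^{-Z}$ sum to at most $C/D$. Since $Z^{m^2+3m}\le D^{1/10}$, the other terms sum to at most
$$CD^{5m/2+1}\big(gZ^{m^2+3m}\big)^k\le CD^{5m/2+1-k/10}\le C/D.\qquad∎$$

**Lemma B.4.** *Let $r'\in[R,2R]$, and suppose $\theta\le\theta_0$ on $[r_1,r']$. If $|u(r')-u(R)|\ge D^{1/2}/R$, then a slow chain exists.*

*Proof.* **Step 1: A slow piece.** Cut the trajectory between $R$ and $r'$ into consecutive pieces. Each piece ends when its direction first reaches distance $\Lambda/R$ from its starting direction. There are at least $N=\lfloor D^{1/2}/\Lambda\rfloor$ complete pieces, and $3/N<g^2/8$ for large $K$. By (P1), some piece has cost at most $3\sqrt MZ/N$ and increases $\log r$ by at most $3/N$.

On this piece $|G|\le g\sqrt MZ$. Otherwise (P2) would give $|G|\ge g\sqrt MZ/2$ on a subarc of angular length $g/(4R)$. That subarc would cost at least $g^2\sqrt MZ/8$, which is too much.

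Choose $r$ as in Definition B.1, with $\log r$ within $g$ of its value at the start of the piece. By (P2),
$$|G(r,u)|\le3g\sqrt MZ\quad\text{for all }u\text{ within }g/R\text{ of a direction on the piece.}\tag{B.5}$$
From now on $r$ is fixed, and we view the piece as a curve on the sphere, starting at $v_0$.

**Step 2: Checkpoints.** For $1\le j\le k$, let $\rho_j=100^jZ^2/R$. Let $v_j$ be the first point of the curve at distance $\rho_j$ from $v_0$. Since $D\le n^{4/5+\alpha/2}$, we have $n\rho_j\ge MZ^2\ge n^\alpha$. Thus $\rho_j\in[b,1]$.

By Lemma A.2, at least $cMZ^2$ sample points $X$ satisfy
$$|X|\le2,\qquad v_0\cdot X\le-\rho_j/10,\qquad v_j\cdot X\ge\rho_j/10.$$
For each of them, the curve has a point $u$ between $v_0$ and $v_j$ with $ru\cdot X=1$. Assign $X$ to a center within $\frac1{100R}$ of this $u$. At most $C\Lambda^m$ centers are used. For large $K$, one of them receives at least $M\Lambda^{-m}$ points.

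The curve has diameter at least $\Lambda/R$, so it meets the shell of this center. Choose $u_j\in\mathcal V$ on that shell and within $g/R$ of the curve. Then $|u_j-v_0|\le2\rho_j$.

Each point $X$ assigned to this center satisfies $|ru_j\cdot X-1|\le12/100$. For $i<j$ it also satisfies
$$ru_i\cdot X\le r\big(-\rho_j/10+4\rho_{j-1}\big)\le-5Z^2.$$
So these points lie in $E_j$, which is condition 2. The same two inequalities give $R|u_i-u_j|\ge Z^2$. The rest of condition 1 follows from (P1) and $|u_j-v_0|\le2\Lambda/R$. Condition 3 follows from (B.5). ∎

### B.4 Very large norms

**Lemma B.5.** *Outside an event of probability $o(1)$, we have $|u(r)-u(r_2)|\le n^{-1/2}$ for all $r\ge r_2$.*

*Proof.* **Step 1: Few points are almost dependent.** Put $\eta=n^{-\alpha/4}$ and $k'=\lceil8d/\alpha\rceil$. Fix a $b$-net of the sphere with at most $Cn^m$ points. For $v$ in the net, let $Q$ be the linear map that multiplies $v$ by $1/b$ and fixes $v^\perp$.

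Call $X_i$ *near* if $|QX_i|\le4\log^2n$. Call it *dependent* if it is near and $QX_i$ lies within $\eta$ of $\operatorname{span}\{QX_j:j\in J\}$, for some set $J$ of at most $m$ other near points. We call $(i,J)$ a *witness*.

The vector $QX_i$ has density at most $Cb$. So $X_i$ is near with probability at most $Cb\log^{2d}n$. The probability that it is near and that $QX_i$ lies within $\eta$ of a given proper subspace is at most $Cb\eta\log^{2d}n$.

If more than $dk'$ points are dependent, we can greedily choose $k'$ witnesses $(i,J)$ such that each $i$ occurs in no earlier witness. We bound the expected number of such sequences by revealing the witnesses in order, with $J$ before $i$. A new index in $J$ contributes a factor $Cnb\log^{2d}n$. An old index in $J$ has at most $dk'$ choices. The index $i$ contributes $Cnb\eta\log^{2d}n$. So each witness contributes at most
$$C(n^\nu\log^{2d}n)^d\,\eta\le n^{-\alpha/8}.$$
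The expected number of sequences is at most $n^{-d}$. With probability $1-o(1)$, therefore, every $v$ in the net has at most $dk'$ dependent points.

**Step 2: Moving lowers the loss.** Call $X_i$ *active* at $w$ if $|w\cdot X_i|\le\log^2n$. For $r\ge r_2$, active points satisfy $|u\cdot X_i|\le\log^2n/r_2\le b$. By Lemma A.2 there are at most $Cn^\nu$ of them. The other points contribute at most $n^{-10}$ to $S$ and its first two derivatives in $w$. Hence $S\le n^{2\nu}$ and $|\nabla_w^2S|\le n^{2\nu}$.

Cut the trajectory after $r_2$ into pieces, each ending when its direction first reaches distance $b$ from its start. We claim that each complete piece lowers $S$ by at least $n^{-1/4}$.

Suppose one does not. Its length in $\mathbb R^d$ is at least $r_2b\ge10$, and $dS=-|\nabla_wS|\,|dw|$ along it. Then $|\nabla_wS|\le n^{-1/10}$ throughout the piece, since otherwise the Hessian bound would force a decrease of at least $\frac14n^{-1/5-2\nu}$.

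Choose $v$ in the net such that $|u-v|\le2b$ on the piece. Then every vector $x$ satisfies
$$|Qx|\le|u\cdot x|/b+3|x|.\tag{B.6}$$
In particular, active points are near.

By Lemma A.2, at least $cn^\nu$ indices $i$ have $w\cdot X_i=1$ somewhere on the piece. At such a $w$, the gradient bound and $\ell'(1)\neq0$ give
$$P_uX_i=\sum_jc_jP_uX_j+O(n^{-1/10}),\qquad |c_j|\le C,$$
where $j$ ranges over the other active points.

Among these vectors $P_uX_j$, choose a basis of their span with maximal volume, and let $J$ be its index set. Then $|J|\le m$. By Cramer's rule, every one of the vectors has coordinates in $[-1,1]$ in this basis. So there are coefficients $|c_j'|\le Cn^\nu$ for which $\zeta=X_i-\sum_{j\in J}c_j'X_j$ satisfies
$$|P_u\zeta|\le Cn^{-1/10},\qquad |u\cdot\zeta|\le Cn^\nu\log^2n/r_2.$$
By (B.6), $|Q\zeta|\le Cn^{-\alpha/2}\log^2n\le\eta$. Thus at least $cn^\nu$ points are dependent, contradicting Step 1. This proves the claim.

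Since $0<S\le n^{2\nu}$, there are at most $n^{1/4+2\nu}$ complete pieces. The direction moves by at most $(n^{1/4+2\nu}+1)b\le n^{-1/2}$. ∎

### B.5 Completing the proof

By Lemma B.3, the probability that some dyadic $R\in[Kr_1,r_2/2]$ has a slow chain is at most $C/K$. Choose $K$ so that this is at most $\delta$. Exclude this event and the exceptional event of Lemma B.5.

While $r\le r_1$, Lemma B.1 gives $\theta\le C/r\le Ct^{-1/3}$. In particular, $\theta\le Cn^{-1/5}$ at $r_1$.

Follow the trajectory from $r_1$ until it reaches $r_2$ or the boundary of the cap. For $r\le Kr_1$, Lemma B.2 gives $\theta\le CKn^{-1/5}$. On each later interval $[R,2R]$, Lemma B.4 bounds the displacement by $D^{1/2}/R=D^{-1/2}n^{-1/5}$. Summing over $D=K,2K,4K,\dots$ gives $\theta\le Cn^{-1/5}$. For large $n$ this is less than $\theta_0$, so the trajectory reaches $r_2$ inside the cap. Lemma B.5 extends the bound to all larger radii.

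The total failure probability is at most $2\delta+o(1)$. Replacing $\delta$ by $\delta/3$ proves part (a). ∎

## C Proof of Theorem 3.1(b)

Write $x=su^\star+z$ with $z\perp u^\star$. Let $\psi$ be smooth, odd and supported in $[-1,1]$, with $\psi'(0)=1$. Let $\varphi(z)$ be $e\cdot z$ times a smooth radial bump supported in the unit ball, normalized so that $\int z\varphi(z)\,dz=e$. For a small constant $\tau>0$ and small $h>0$, define
$$\tilde p(x)=p(x)+\tau h^2\psi(s/h)\varphi(z).$$
The perturbation has integral zero and is supported in $|x|\le2$. Its $C^2$ norm is $O(\tau)$ and its $C^1$ norm is $O(\tau h)$. The same bounds hold for $\widetilde{\mathcal R}-\mathcal R$, where $\widetilde{\mathcal R}$ is the boundary density of $\tilde p$.

Fix $\tau$ so small that $\tilde p$ satisfies Assumption 3.1 with constant $2C_0$, and that $\nabla^2\log\widetilde{\mathcal R}\succeq\frac{1+\lambda}2I$ on the cap.

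**Step 1: The valley moves.** For $v\perp u^\star$,
$$\widetilde{\mathcal R}\Big(\frac{u^\star+v}{|u^\star+v|}\Big)=\sqrt{1+|v|^2}\int\tilde p\big(z-(v\cdot z)u^\star\big)\,dz.$$
Hence $\widetilde{\mathcal R}(u^\star)=\mathcal R(u^\star)$ and $\nabla\widetilde{\mathcal R}(u^\star)=-\tau he$. By strong convexity, $\log\widetilde{\mathcal R}$ has a critical point $\tilde u$ within $Ch$ of $u^\star$.

Let $\xi$ be the normal coordinates of $\tilde u$ at $u^\star$. Let $\overline H$ be the average of the coordinate Hessian of $\log\widetilde{\mathcal R}$ on the segment from $0$ to $\xi$. Then $\overline H\xi=\tau he/\mathcal R(u^\star)$, and $I\preceq\overline H\preceq CI$ for small $h$. Therefore
$$e\cdot\tilde u=\frac{\sin|\xi|}{|\xi|}\cdot\frac{\tau h}{\mathcal R(u^\star)}\;e\cdot\overline H^{-1}e\ge c_2h.$$

**Step 2: The algorithm follows it.** Choose a time $T'$ at which the flow in Assumption 3.2 has $\theta\le\theta_0/8$. For small $h$, Grönwall's inequality puts the corresponding flow for $\widetilde{\mathcal R}$ within $\theta_0/4$ of $\tilde u$ at time $T'$.

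So Appendix B applies to $\tilde p$ with the parameters $(d,2C_0,\frac{1+\lambda}2,\frac{\theta_0}2,T')$. These do not depend on $h$ or $e$, and we take $r_\star$ large enough for them too. Under $\tilde p$, with probability at least $1/2$,
$$|u(t)-\tilde u|\le C_2n^{-1/5}\qquad\text{for all }t\ge n^{3/5}.$$
Set $h=(a+C_2)n^{-1/5}/c_2$. For large $n$, the event $\mathcal A$ in part (b) then has probability at least $1/2$ under $\tilde p$.

**Step 3: Change of measure.** Since $p\ge1/C_0$ on the support of the perturbation, $\int\tilde p^2/p\le1+Ch^5$. The Cauchy–Schwarz inequality gives
$$\tfrac14\le\Pr\nolimits_{\tilde p}[\mathcal A]^2\le\Pr\nolimits_p[\mathcal A]\,(1+Ch^5)^n\le\Pr\nolimits_p[\mathcal A]\,\exp(C'a^5).\qquad∎$$

The change of measure applies to every event, and the two valleys are at least $n^{-1/5}$ apart. So no estimator has error $o(n^{-1/5})$ in probability under both $p$ and $\tilde p$. This is the minimax statement of Section 3.2.

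## D Proofs for Spurious Features and the Gaussian Setting

*Proof of Proposition 3.1.* For a unit vector $u_1\in\mathbb R^{d_1}$, let $f_{u_1}$ be the density of $u_1\cdot x_1$. By independence, for $v\in\mathbb R^{d_2}$,
$$\mathcal R\Big(\frac{(u_1,v)}{\sqrt{1+|v|^2}}\Big)=\sqrt{1+|v|^2}\;\mathbb E f_{u_1}(-v\cdot x_2).$$
Since $\mathbb Ex_2=0$, the derivative in $v$ vanishes at $v=0$ for every $u_1$. This gives criticality and the block structure. At $u_1=u_1^\star$, the logarithm of the right side is
$$\log f(0)+\tfrac12|v|^2+\frac{f''(0)}{2f(0)}\,v\cdot\Sigma_2v+o(|v|^2),$$
which gives the spurious block. ∎

*Proof of Theorem 3.2.* **Step 1: The basin.** Let $\sigma^2=\sigma_1^2w_1^2+w_2\cdot\Sigma_2w_2$ and $\mu=\gamma w_1/\sigma\le\gamma/\sigma_1$. The accuracy of $w$ is $\Phi(\mu)$, so $\mu>1$ at $w^{\rm s}$. Hence $\gamma>\sigma_1$. Here $f''(0)/f(0)=(\gamma^2-\sigma_1^2)/\sigma_1^4$. By Proposition 3.1, the smallest eigenvalue of $\nabla^2\log\mathcal R(u^\star)$ is $\lambda_\star>1$.

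The density of $w\cdot x$ at zero is $\phi(\mu)/\sigma$, where $\phi=\Phi'$. Consider the flow $\dot w=-\nabla\log(\phi(\mu)/\sigma)$ in $\mathbb R^d$. By homogeneity, $\frac d{dt}|w|^2=2$ and $\dot u=-|w|^{-2}\nabla\log\mathcal R(u)$. Its direction is thus a time change of the entire flow in Assumption 3.2. Explicitly,
$$\dot w_1=\frac{\gamma^2+(1-\mu^2)\sigma_1^2}{\sigma^2}\,w_1>0,\qquad \dot w_2=\frac{1-\mu^2}{\sigma^2}\,\Sigma_2w_2.$$
While $\mu>1$, both $|w_2|$ and $w_2\cdot\Sigma_2w_2$ are nonincreasing, so $\mu$ is nondecreasing. Hence $\mu>1$ forever. Since $|w|\to\infty$ and $w_2$ stays bounded, $u\to(1,0)$. This verifies Assumption 3.2.

**Step 2: Early stopping.** Now $p_u(s)$ has bounded derivatives of all orders. The symmetry $x_2\mapsto-x_2$ gives $\nabla_up_u(s)=0$ at $u=u^\star$ for every $s$. So the error $O(r^{-1})$ in (A.3) improves to $O(\theta/r)$. Since also $|\nabla\mathcal R|\le C\theta$, the term $C_1/r$ in (B.1) improves to $C\theta/r$.

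Smoothness gives $\nabla\log\mathcal R\cdot\nabla\theta\ge\lambda_\star\theta-C\theta^2$, and Lemma B.1 gives $\theta\le C/r$. We may assume $\beta$ is small, and we apply Lemma A.1 with this $\beta$ as well. For $r\le r_1$ we obtain
$$\frac{d\theta}{d\log r}\le-\Big(\lambda_\star-\frac Cr\Big)\theta+Cn^{\beta/5}\sqrt{r^3/n}.$$
Integrating and using $r^3\asymp r_0^3+t$ gives
$$\theta\le C\big(t^{-\lambda_\star/3}+n^{\beta/5}\sqrt{t/n}\big)\qquad\text{for }1\le t\le cn^{3/5}.$$
The time $t_n$ lies in this range for large $n$, because $\lambda_\star>1$. At $t_n$ the right side is at most $Cn^{-\lambda_\star/(3+2\lambda_\star)+\beta/5}$. The failure probability can be made arbitrarily small at the cost of increasing $C$, so the theorem follows. ∎
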